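# A Short Proof of the Concave Envelope Formula for Bi-Perspective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi-perspective functions arise when a fractional program contains indicator variables. Letchford, Ni and Zhong expressed the concave envelope of the bi-perspective of a concave function as the optimal value of a problem in one variable. Their proof applies a theorem of disjunctive convex programming and then eliminates variables. We give a direct proof in two short steps: one use of Jensen's inequality, and the determination of the range of one weighted sum. The proof covers every concave function on a convex domain, with the optimal value read as a supremum over the points at which the objective is defined.

**Keywords:** concave envelopes, perspective functions, fractional programming, mixed-integer nonlinear programming

## 1 Introduction

Let $f$ be a real concave function on a convex set $C \subseteq \mathbb{R}^n$. Its *perspective* is the function $s f(y/s)$, defined for $s>0$ and $y \in sC$. In fractional programming, the scale $s$ is a variable $t$ that stands for the reciprocal of the denominator [5, 13]. In mixed-integer nonlinear programming, it is an indicator variable $x$, relaxed to lie in $[0,1]$ [6, 7].

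For problems with both features, Letchford, Ni & Zhong [9] took the scale to be the product $xt$, and called the result a *bi-perspective* (Bi-P) function. Such a function need not be concave. Their main result [9, Theorem 1] determines its concave envelope when $t$ lies in a positive interval $[\ell,u]$.

The purpose of this note is to give a simpler proof of that theorem. The idea is that, when one averages points in the domain of a Bi-P function, nothing is lost by evaluating $f$ at the same argument in all of them. What remains is a question about the product $xt$ alone, and it can be answered by inspection. The proof uses only the definition of the envelope and Jensen's inequality. It needs no convex hull theorem, no elimination of variables, and no closedness or differentiability assumption.

Section 2 describes the original proof and other related work. Section 3 contains the new proof, followed by a derivation of the linear description of the envelope when $f$ is differentiable, $0 \in C$ and $f(0) \ge 0$. Section 4 applies the same averaging to multiple-choice constraints, and Section 5 concludes. A reader who wants only the proof can go directly to Subsections 3.1 and 3.2.

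## 2 Literature Review

We recall the existing proof in Subsection 2.1. In Subsection 2.2, we give the sources of the ideas on which ours draws.

### 2.1 The disjunctive proof

Ceria & Soares [4] described the closed convex hull of a finite union of closed convex sets by means of additional variables. The proof in [9] applies their theorem to the disjunction between $x=0$ and $x=1$. This produces an optimisation problem in $2n+6$ variables, which four rounds of elimination reduce to a problem in one variable.

Two further facts are used tacitly. The first is that the Bi-P function is concave on the slice $x=1$, being an ordinary perspective there. The second is that the points with $0<x<1$ add nothing to the envelope. We know of no other published proof of the theorem.

### 2.2 Related convexification results

The envelope for a single indicator variable, without $t$, is due to Frangioni & Gentile [6]; see also Günlük & Linderoth [7]. The standard linear bounds on a product of two bounded variables are due to McCormick [10], and Al-Khayyal & Falk [1] showed that they give its envelopes. Our conditions (6) below are these bounds for the product $xt$, and we prove what we need about them.

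Optimising an outer function between relaxations of an inner one is a standard way to relax a composite function [10, 14], although in general it does not give the envelope. Closed convex envelopes of perspectives with a nonlinear scale are studied in a general setting by Briceño-Arias, Combettes & Silva [3].

Two devices in our proof are borrowed. Absorbing the scale into the convex multipliers is the textbook way to show that a perspective is concave, and He, Liu & Tawarmalani [8] use a similar reweighting for fractional programs. The two-point combination that ends our proof is the one underlying the calculation in [9]. Our contribution is the order of the argument: removing $f$ first makes the disjunctive machinery unnecessary.

## 3 The Envelope of a Bi-Perspective Function

Subsection 3.1 fixes the definitions, and Subsection 3.2 gives the theorem and its proof. Subsection 3.3 deals with cutting planes.

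### 3.1 Definitions

Throughout, $C \subseteq \mathbb{R}^n$ is non-empty and convex, $f : C \to \mathbb{R}$ is concave, and $T=[\ell,u]$ with $0<\ell<u$. (In [9], $C$ lies in the non-negative orthant. We do not need this.)

**Definition 1** *The Bi-P function of $f$ is $g(x,t,y) = xt\,f\big(y/(xt)\big)$, with $g(0,t,0)=0$. Its domain $D$ is given by $x \in [0,1]$, $t \in T$ and $y \in xtC$. Equivalently,*

$$g(x,\,t,\,xt\,v) = xt\,f(v) \qquad (x \in [0,1],\ t \in T,\ v \in C). \tag{1}$$

**Definition 2** *The concave envelope of $g$ is*

$$h(p) = \sup \Big\{ \sum_i \lambda_i\, g(p_i) \;:\; p = \sum_i \lambda_i p_i,\ \ p_i \in D,\ \ \lambda_i \ge 0,\ \ \sum_i \lambda_i = 1 \Big\}, \tag{2}$$

*where the sums are finite and $\sup \emptyset = -\infty$.*

This is the usual expression for the least concave over-estimator of $g$ [11, Section 5]. Indeed, $h \ge g$ on $D$, every concave over-estimator is at least $h$, and $h$ is concave because a mixture of convex combinations is again a convex combination.

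We use Jensen's inequality [11, Theorem 4.3] in the following form. If weights $w_i \ge 0$ have sum $s>0$, and $v_i \in C$, then the weighted mean $\bar v = \sum_i w_i v_i / s$ lies in $C$, and $\sum_i w_i f(v_i) \le s f(\bar v)$.

### 3.2 The theorem and its proof

If $x=0$, every point with positive weight in (2) has first coordinate zero. Hence $h(0,t,0)=0$ for $t \in T$, and $h(0,t,y)=-\infty$ for $y \ne 0$. The theorem covers the remaining values of $x$.

**Theorem 1 (Letchford, Ni & Zhong [9])** *For $0<x\le 1$, $t \in T$ and $y \in \mathbb{R}^n$, the value $h(x,t,y)$ equals*

$$\sup \quad x t' f\Big(\frac{y}{x t'}\Big) \tag{3}$$

$$\text{s.t.} \quad \frac{t-u(1-x)}{x} \le t' \le \frac{t-\ell(1-x)}{x} \tag{4}$$

$$t' \in [\ell,u], \tag{5}$$

*where $t'$ ranges over the values for which (3) is defined, i.e., $y/(xt') \in C$.*

**Proof.** By (1) and (2), $h(x,t,y)$ is found by choosing a convex combination $(x,t)=\sum_i \lambda_i (x_i,t_i)$ of points in $[0,1]\times T$, and then points $v_i \in C$, so as to

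$$\text{maximise } \ \sum_i w_i f(v_i) \quad \text{subject to } \ \sum_i w_i v_i = y, \qquad \text{where } w_i=\lambda_i x_i t_i .$$

*Step 1: the $v_i$ may be taken equal.* Fix the convex combination, and let $s=\sum_i w_i \ge \ell x>0$. The constraint says that $y/s$ is the weighted mean of the $v_i$. It can therefore be met only if $y/s \in C$. In that case, by Jensen's inequality, it is optimal to set every $v_i$ to $y/s$. The resulting value is $s f(y/s)$.

*Step 2: the possible values of $s$.* Since each $t_i$ lies in $T$, the sums $s=\sum_i \lambda_i x_i t_i$ and $t-s=\sum_i \lambda_i (1-x_i) t_i$ satisfy

$$s \in xT, \qquad t-s \in (1-x)T. \tag{6}$$

Conversely, if $s=xt'$ and $t-s=(1-x)t''$ with $t',t'' \in T$, then $s$ arises from the combination $(x,t)=x\,(1,t')+(1-x)\,(0,t'')$.

Thus $h(x,t,y)$ is the supremum of $s f(y/s)$ subject to (6) and $y/s \in C$. With $s=xt'$, the objective is (3), and the two conditions in (6) are (5) and (4). $\square$

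The statement in [9] has "max" in place of "sup", and leaves the condition $y/(xt') \in C$ implicit. The following example shows that, for arbitrary $f$ and $C$, it must be read as above.

**Example 1** Let $f \equiv 1$ on $C=(1,\infty)$, let $T=[1,3]$, and take the point $(x,t,y)=(1/2,\,2,\,5/4)$ of $D$. Constraints (4) and (5) allow every $t' \in [1,3]$. The objective equals $t'/2$, but it is defined only for $t'<5/2$. So $h(x,t,y)=5/4$, and the supremum is not attained.

We add three remarks.

**Remark 1** *Suppose that $f$ has a closed hypograph. Then the objective (3), set to $-\infty$ where it is undefined, is upper semicontinuous in $(x,y,t')$ for $x,t'>0$. Since $T$ is compact, the supremum is a maximum whenever the problem is feasible. Passing to a convergent subsequence of maximisers also shows that $h$ is upper semicontinuous wherever $x>0$. So, for such $f$, the theorem holds with "max", and for the closed concave envelope too.*

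**Remark 2** *The combination at the end of Step 2 uses only $x_i \in \{0,1\}$. The envelope is therefore the same whether $x$ is binary or continuous in Definition 1. The disjunctive proof needs this fact as an input, whereas here it is a by-product.*

**Remark 3** *Step 1 does not depend on the scale being a product. Let $\phi$ be any positive function on a set $R \subseteq \mathbb{R}^d$. Taking $w_i=\lambda_i\phi(r_i)$ shows that the concave envelope of $\phi(r) f\big(y/\phi(r)\big)$ at $(r,y)$ is the supremum of $s f(y/s)$ over all $s$ such that $y/s \in C$ and $(r,s)$ lies in the convex hull of the graph of $\phi$. (Compare [3].)*

### 3.3 Bi-P cuts

The closed form and the cuts of [9] can be read off from (6). We do this under the assumption $0 \in C$ and $f(0)\ge 0$, using the monotonicity argument of [9, Proposition 3]. When $f$ is differentiable, we write $b(\bar y)=f(\bar y)-\nabla f(\bar y)\cdot \bar y$.

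**Proposition 1** *Suppose that $0 \in C$ and $f(0) \ge 0$. Let $(x,t,y) \in D$ with $x>0$, and let $s^*=\min\{ux,\ t-\ell(1-x)\}$. Then $h(x,t,y)=s^* f(y/s^*)$. If $f$ is also differentiable on $C$, then $z \le h(x,t,y)$ holds if and only if, for all $\bar y \in C$,*

$$z \le \nabla f(\bar y)\cdot y + b(\bar y)\,ux \tag{7}$$

$$z \le \nabla f(\bar y)\cdot y + b(\bar y)\,\big(t-\ell(1-x)\big). \tag{8}$$

**Proof.** The largest solution of (6) is $s^*$. Let $s$ be any solution with $y/s \in C$; one such is $s=xt$. Apply Jensen's inequality to the points $y/s$ and $0$, with weights $s$ and $s^*-s$. This gives $y/s^* \in C$ and $s^* f(y/s^*) \ge s f(y/s)$, which proves the first claim.

For the second, concavity gives $f(v) \le \nabla f(\bar y)\cdot v+b(\bar y)$ for all $v,\bar y \in C$, with equality when $v=\bar y$. Taking $v=y/s^*$, we obtain

$$h(x,t,y)=\min_{\bar y \in C}\ \big\{\nabla f(\bar y)\cdot y+b(\bar y)\,s^*\big\}.$$

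Taking $v=0$ shows that $b(\bar y)\ge 0$. So the expression in braces is the smaller of the right-hand sides of (7) and (8). $\square$

The inequalities (7) and (8) are the *type-1* and *type-2 Bi-P cuts* of [9]. There, the description is stated for every $f$ whose perspective is non-decreasing in the scale. Some condition on the domain is needed, however. The function in Example 1 has that monotonicity property, yet (7) and (8) both allow $z=3/2$ at a point where $h=5/4$.

## 4 Multiple-Choice Constraints

The same averaging applies when $m$ indicator variables share the variable $t$, and at most one of them may equal 1. For $j=1,\dots,m$, let $f_j$ be concave on a non-empty convex set $C_j$, and let $K_j=\{(v,r): v \in C_j,\ r \le f_j(v)\}$. Let $Q$ consist of the points $(x,t,y,z)$ with

$$x \in \{0,1\}^m, \qquad \sum_{j=1}^m x_j \le 1, \qquad t \in T, \qquad (y^j,z_j) \in x_j t K_j \quad (j=1,\dots,m).$$

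This set contains the one studied in [9, Section 4], and equals it when $0 \in C_j$ and $f_j(0)\ge 0$ for all $j$. We write $x_0=1-\sum_{j=1}^m x_j$. The following description is of the kind familiar from disjunctive programming [2, 4, 12].

**Proposition 2** *A point $(x,t,y,z)$ lies in the convex hull of $Q$ if and only if $x_0,\dots,x_m \ge 0$ and there exist $s_0,\dots,s_m$ such that*

$$\sum_{j=0}^m s_j=t, \qquad s_j \in x_jT \quad (j=0,\dots,m), \qquad (y^j,z_j) \in s_jK_j \quad (j=1,\dots,m).$$

**Proof.** Take a convex combination of points of $Q$, in which the $i$th point has multiplier $\lambda_i$ and begins with $(x^i,t^i)$. Set $s_j=\sum_i \lambda_i x^i_j t^i$. These numbers sum to $t$, and $s_j \in x_jT$ as in Step 2. Moreover, $(y^j,z_j)$ is a non-negative combination of points of the convex set $K_j$ with total weight $s_j$, so it lies in $s_jK_j$.

Conversely, write $s_j=x_jt_j$ with $t_j \in T$, and $(y^j,z_j)=s_jk_j$ with $k_j \in K_j$. For $j \ge 1$, let $p_j$ be the point of $Q$ at which indicator $j$ equals 1, $t=t_j$ and $(y^j,z_j)=t_jk_j$. Let $p_0$ be the point of $Q$ at which all indicators vanish and $t=t_0$. The given point is then $\sum_{j=0}^m x_jp_j$. $\square$

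Now let $S \subseteq \{1,\dots,m\}$, and suppose that $f_j(v) \le a^j\cdot v+b_j$ on $C_j$, with $b_j>0$, for each $j \in S$. The condition $(y^j,z_j)\in s_jK_j$ gives $z_j \le a^j\cdot y^j+b_js_j$ for $j \in S$. Since $s_j \ge \ell x_j$ for every other index, including $0$, we obtain

$$\sum_{j \in S} \frac{z_j-a^j\cdot y^j}{b_j} \ \le\ \sum_{j \in S} s_j \ \le\ t-\ell\Big(1-\sum_{j \in S}x_j\Big).$$

When the affine functions are tangents to the $f_j$, these are the *multiple-choice Bi-P cuts* of [9, Theorem 2].

## 5 Concluding Remarks

The envelope formula of Letchford, Ni and Zhong splits into two elementary statements. The first concerns $f$: a convex combination matters only through its total scale $s$. The second does not involve $f$: it says which values of $s$ can occur. In modelling terms, for $x>0$ the envelope is obtained by replacing $xt$ with a new variable, imposing the McCormick inequalities on it, and using it as the scale of an ordinary perspective. By Remark 3, for any other positive scale, only the second statement has to be worked out afresh.
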